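# A short proof of exact quantization for multistage stochastic linear problems with finitely supported constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multistage stochastic linear problem with stagewise independent data, integrable costs, finitely supported constraints and, almost surely, no unbounded subproblem. Forcier, Gaubert and Leclère proved that its costs can be replaced by finitely many conditional means without changing any cost-to-go function. They also proved that these functions are affine on chambers that do not depend on the cost distributions. We derive both statements from one convexity inequality, with the same chambers and the same partitions. The partition used at a given stage is independent of the cost distribution at that stage. An example shows that it cannot in general be independent of the later cost distributions.

## 1 Introduction

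### 1.1 Multistage stochastic linear programming

Given an initial state $x_0$, we study the multistage stochastic linear problem (MSLP)

$$
\min\ \mathbb E\Big[\sum_{t=1}^T \boldsymbol c_t^\top \boldsymbol x_t\Big]
\quad\text{s.t.}\quad \boldsymbol A_t\boldsymbol x_t+\boldsymbol B_t\boldsymbol x_{t-1}\leqslant \boldsymbol b_t\quad (t\in[T]),
$$

where the decision $\boldsymbol x_t\in\mathbb R^{n_t}$ may use the data observed up to time $t$. Write $\boldsymbol\zeta_t=(\boldsymbol A_t,\boldsymbol B_t,\boldsymbol b_t)$. For $\zeta=(A,B,b)$, let $P_t(\zeta)=\{(x,y)\mid Ay+Bx\leqslant b\}$. The cost-to-go functions are defined by $V_{T+1}\equiv0$ and

$$
\hat V_t(x,c,\zeta)=\inf_{y\,:\,(x,y)\in P_t(\zeta)}\big\{c^\top y+V_{t+1}(y)\big\},
\qquad
V_t(x)=\mathbb E\big[\hat V_t(x,\boldsymbol c_t,\boldsymbol\zeta_t)\big].
$$

An expectation equals $+\infty$ whenever its integrand does with positive probability.

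**Assumption 1.** The pairs $(\boldsymbol c_t,\boldsymbol\zeta_t)$ are independent across stages, $\boldsymbol c_t$ is integrable, and $\boldsymbol\zeta_t$ has finite support $Z_t$.

**Assumption 2.** For every $t$ and $x$, we have $\hat V_t(x,\boldsymbol c_t,\boldsymbol\zeta_t)>-\infty$ almost surely.

Feasible sets may be empty or unbounded, and $\boldsymbol c_t$ may depend on $\boldsymbol\zeta_t$. Assumption 2 only excludes a degenerate case, which is treated in Section 4.2.

### 1.2 Exact quantization

A finite partition of the data space induces a *quantization*: the data are replaced by their conditional mean on each set of the partition. Following [3], the quantization is *uniformly exact* if it preserves $V_t(x)$ for all $x$. We call it *universal* if, given $Z_t$ and $V_{t+1}$, one partition is exact for all laws of $(\boldsymbol c_t,\boldsymbol\zeta_t)$ satisfying the assumptions.

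Read literally, the definition of universality in [3] also lets the later laws vary. This makes no difference when there is a single recourse stage. With several random stages it asks for too much.

**A counterexample.** Take $T=2$, the constraints $0\leqslant x_1\leqslant1$ and $x_2=x_1$, and $\boldsymbol c_2\equiv-a$. Then $V_1=\mathbb E[\min(0,\boldsymbol c_1-a)]$. Given a finite partition of $\mathbb R$, choose $a$ and $h>0$ so that $a-h$ and $a+h$ lie in the same set. Let $\boldsymbol c_1$ be uniform on these two points. Then $V_1=-h/2$, whereas the quantized value is $0$.

The partition must therefore be allowed to depend on $V_{t+1}$, as the one constructed in [3] does. The theorem reads as follows.

**Theorem 1** (Forcier, Gaubert and Leclère [3, 4]). *Under Assumptions 1 and 2, the following hold for every $t\in[T]$.*

*(i) The function $V_t$ is polyhedral. Its domain is the union of the cells of the iterated chamber complex $\mathcal P_t$ defined in (5), and it is affine on each cell. This complex depends only on $Z_t,\dots,Z_T$.*

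*(ii) For each $\zeta\in Z_t$ there is a finite Borel partition $\mathcal R_{t,\zeta}$ of $\mathbb R^{n_t}$, determined by $\zeta$ and $V_{t+1}$, such that*

$$
V_t(x)=\sum_{\zeta\in Z_t}\ \sum_{R\in\mathcal R_{t,\zeta}}\check p_{t,\zeta,R}\ \hat V_t(x,\check c_{t,\zeta,R},\zeta)\qquad\text{for all }x. \tag{1}
$$

*Here $\check p_{t,\zeta,R}=\mathbb P[\boldsymbol\zeta_t=\zeta,\ \boldsymbol c_t\in R]$ and $\check c_{t,\zeta,R}=\mathbb E[\boldsymbol c_t\mid\boldsymbol\zeta_t=\zeta,\ \boldsymbol c_t\in R]$.*

Terms of probability zero are omitted from all such sums. By backward induction, (1) shows that quantizing all stages at once leaves every $V_t$ unchanged. The MSLP thus reduces to a problem on a finite scenario tree.

### 1.3 Related work

We use the statements and proof outline of the talk [3], which reports on [4]. The argument there has five steps:

1. Quantize at a fixed $x$, using the normal fan of the feasible set.
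2. Use the constancy of this fan on the relative interior of each chamber, which comes from the theory of fiber polytopes [2].
3. Pass to the common refinement of these fans.
4. For several stages, lift the problem to an epigraph, whose chamber complex depends on the later laws.
5. Remove that dependence with a comparison lemma for chamber complexes.

Muñoz, Salas and Svensson [7, Section 3] prove a related piecewise affinity result for one follower stage, with bounded feasible set and absolutely continuous costs. They start from a Minkowski decomposition of the fibers over a chamber. A single stage can also be treated through dual feasible bases, using the basis decomposition theorem of Walkup and Wets [10]. With several stages, however, those bases belong to a matrix that depends on the later laws, so this does not by itself replace steps 4 and 5.

The ingredients of our proof have precedents. For a linear objective on a polyhedron, Lemma 3 below is the classical fact of bilevel programming that the graph of the solution map is a union of faces; see Bialas and Karwan [1]. Classifying costs by these faces is the idea behind the coherent subdivisions of [2]. Merging scenarios that share an optimal solution is the principle of partition-based methods [9, 5]. The complexes $\mathcal P_t$ are those of [3, 4].

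### 1.4 Contribution

We apply the union-of-faces argument directly to the convex objective $c^\top y+V_{t+1}(y)$, on cells that are already independent of the laws. It shows that only finitely many solution maps occur, which gives (ii). It also shows that the value is affine on the projection of each optimal cell, which gives (i).

This one argument replaces the five steps above. It uses no normal fan, duality or epigraph lifting, and it does not need the theorem that chambers form a polyhedral complex.

The whole proof of Theorem 1 is in Sections 2, 3 and 4.1. Section 5 checks that our partitions are those of [3]. There, the constancy of the normal fan and the dual description of the value function come out as consequences. We do not revisit the complexity applications of [3, 4].

### 1.5 Notation

Random variables are in bold, and $\pi(x,y)=x$. For a polyhedron $P$, the set of its nonempty faces is $\mathcal F(P)$, and $\mathbb I_P$ equals $0$ on $P$ and $+\infty$ elsewhere. The union of a family of sets $\mathcal K$ is $|\mathcal K|$. A function is polyhedral if its epigraph is a polyhedron, possibly empty.

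## 2 Polyhedral tools

We use three textbook facts [8, §§6, 18, 19, 27].

* **(F1)** If $C$ is convex, $\bar z\in\operatorname{ri}C$ and $z\in C$, then $\bar z=\lambda z+(1-\lambda)w$ for some $w\in C$ and $\lambda\in(0,1)$. For convex $C$ and $D$, we have $\pi(\operatorname{ri}C)\subset\operatorname{ri}\pi(C)$ and $\operatorname{ri}C\cap\operatorname{ri}D\subset\operatorname{ri}(C\cap D)$.
* **(F2)** A polyhedron is the union of the relative interiors of its finitely many faces. Projections of polyhedra are polyhedra, and so is the closed convex hull of finitely many polyhedra.
* **(F3)** An affine function that is bounded below on a nonempty polyhedron attains its infimum there.

**Definition.** A finite family $\mathcal K$ of nonempty polyhedra, called cells, is *cellular* if, whenever $z\in F\in\mathcal K$, there is a cell $F'\subset F$ with $z\in\operatorname{ri}F'$. A function is *$\mathcal K$-affine* if it is finite and affine on each cell and equals $+\infty$ outside $|\mathcal K|$.

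By (F2), $\mathcal F(P)$ is cellular. If $\mathcal K$ is cellular, so is $\mathbb R^n\times\mathcal K=\{\mathbb R^n\times F\mid F\in\mathcal K\}$.

The *common refinement* $\mathcal K\wedge\mathcal L$ consists of the nonempty sets $F\cap G$ with $F\in\mathcal K$ and $G\in\mathcal L$. The sum of a $\mathcal K$-affine function and an $\mathcal L$-affine function is $(\mathcal K\wedge\mathcal L)$-affine.

The *chamber complex* of a family $\mathcal K$ in $\mathbb R^n\times\mathbb R^m$ is

$$
\mathcal C(\mathcal K,\pi)=\{\sigma(x)\mid x\in\pi(|\mathcal K|)\},
\qquad
\sigma(x)=\bigcap_{F\in\mathcal K\,:\,x\in\pi(F)}\pi(F).
$$

It is a finite family of polyhedra with union $\pi(|\mathcal K|)$.

**Lemma 2.** *If $\mathcal K$ and $\mathcal L$ are cellular, so are $\mathcal K\wedge\mathcal L$ and $\mathcal C(\mathcal K,\pi)$.*

*Proof.* If $z\in F\cap G$, take cells $F'\subset F$ and $G'\subset G$ containing $z$ in their relative interiors. Then $z\in\operatorname{ri}(F'\cap G')$ by (F1).

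If $x\in\sigma(x')$, then $\sigma(x)\subset\sigma(x')$ by definition. So it suffices to show that $x\in\operatorname{ri}\sigma(x)$. For each cell $F$ with $x\in\pi(F)$, choose $z\in F$ with $\pi(z)=x$, and a cell $F'\subset F$ with $z\in\operatorname{ri}F'$. Since $x\in\pi(F')\subset\pi(F)$, the chamber $\sigma(x)$ is the intersection of the sets $\pi(F')$. By (F1), $x$ lies in the relative interior of each of them, hence in that of $\sigma(x)$. ∎

## 3 Uniform and universal exact quantization for one stage

Let $\mathcal Q$ be a cellular family in $\mathbb R^n\times\mathbb R^m$, and let $Q$ be a convex $\mathcal Q$-affine function. For $c\in\mathbb R^m$, set

$$
f_c(x,y)=c^\top y+Q(x,y),\qquad v(x,c)=\inf_y f_c(x,y).
$$

The function $v(\cdot,c)$ is convex, being a partial infimum of a convex function. When $v(x,c)$ is finite, the infimum is attained, by (F3) applied to each cell. The graph of the solution map is

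$$
S(c)=\{(x,y)\in|\mathcal Q|\ :\ f_c(x,y)=v(x,c)\}.
$$

### 3.1 Optimality spreads over a cell

**Lemma 3.** *If $S(c)$ meets the relative interior of a cell $F\in\mathcal Q$, then $F\subset S(c)$. Consequently:*

*(a) $S(c)$ is a union of cells;*

*(b) if $v(x,c)$ is finite, then $v(\cdot,c)$ is finite and affine on the chamber $\sigma(x)$.*

*Proof.* Let $\bar z\in S(c)\cap\operatorname{ri}F$ and $z\in F$. Write $\bar z=\lambda z+(1-\lambda)w$ with $w\in F$ and $0<\lambda<1$. If $\pi(z')=\pi(z)$, then $\lambda z'+(1-\lambda)w$ has the same projection as $\bar z$. Affinity on $F$, optimality of $\bar z$ and convexity give, in this order,

$$
\lambda f_c(z)+(1-\lambda)f_c(w)=f_c(\bar z)\leqslant f_c\big(\lambda z'+(1-\lambda)w\big)\leqslant\lambda f_c(z')+(1-\lambda)f_c(w). \tag{2}
$$

Hence $f_c(z)\leqslant f_c(z')$, that is, $z\in S(c)$.

Every point of $S(c)$ lies in the relative interior of a cell, so (a) follows. For (b), attainment and (a) give a cell $F\subset S(c)$ with $x\in\pi(F)$. On $F$ we have $v(\pi(z),c)=f_c(z)$, which is affine in $z$. Thus $v(\cdot,c)$ is finite and affine on $\pi(F)\supset\sigma(x)$. ∎

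### 3.2 Quantization of the cost

Let $\mathcal R$ be the partition of $\mathbb R^m$ into the classes of the relation $S(c)=S(c')$. It depends only on $Q$.

By Lemma 3(a), the class of $c$ is determined by which of the sets $\{c\mid F\subset S(c)\}$, for $F\in\mathcal Q$, contain it. These sets are closed, since they are defined by inequalities $f_c(z)\leqslant f_c(z')$ that are affine in $c$. So $\mathcal R$ consists of at most $2^{\#\mathcal Q}$ Borel sets.

**Theorem 4.** *Let $\boldsymbol c$ be integrable and suppose that, for each $x$, $v(x,\boldsymbol c)>-\infty$ almost surely. Put $\check p_R=\mathbb P[\boldsymbol c\in R]$ and $\check c_R=\mathbb E[\boldsymbol c\mid\boldsymbol c\in R]$. Then*

$$
V(x):=\mathbb E[v(x,\boldsymbol c)]=\sum_{R\in\mathcal R}\check p_R\,v(x,\check c_R)\qquad\text{for all }x\in\mathbb R^n, \tag{3}
$$

*and $V$ is convex and $\mathcal C(\mathcal Q,\pi)$-affine.*

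*Proof.* If $x\notin\pi(|\mathcal Q|)$, both sides equal $+\infty$. Otherwise, take a class $R$ with $\check p_R>0$. It contains a cost with finite value at $x$; let $y$ be a minimizer for that cost. By the definition of $\mathcal R$, the same $y$ is a minimizer for the whole class:

$$
f_c(x,y)\leqslant f_c(x,y')\qquad\text{for all }c\in R\text{ and all }y'.
$$

Averaging over $c\in R$ shows that $y$ is also a minimizer for $\check c_R$. Therefore

$$
\mathbb E[v(x,\boldsymbol c)\mid\boldsymbol c\in R]=\check c_R^\top y+Q(x,y)=v(x,\check c_R). \tag{4}
$$

Summing with the weights $\check p_R$ gives (3).

Each function $v(\cdot,\check c_R)$ in (3) is convex, and it is finite on $\pi(|\mathcal Q|)$ by (4). By Lemma 3(b) it is $\mathcal C(\mathcal Q,\pi)$-affine. The finite sum $V$ inherits both properties. ∎

## 4 Extension to several stages and stochastic constraints

### 4.1 Proof of Theorem 1

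Starting from $\mathcal P_{T+1}=\{\mathbb R^{n_T}\}$, define as in [3]

$$
\mathcal Q_{t,\zeta}=(\mathbb R^{n_{t-1}}\times\mathcal P_{t+1})\wedge\mathcal F(P_t(\zeta)),\qquad
\mathcal P_{t,\zeta}=\mathcal C(\mathcal Q_{t,\zeta},\pi),\qquad
\mathcal P_t=\bigwedge_{\zeta\in Z_t}\mathcal P_{t,\zeta}. \tag{5}
$$

These families depend only on $Z_t,\dots,Z_T$, and they are cellular by Lemma 2.

We show by backward induction that $V_t$ is convex and $\mathcal P_t$-affine. This holds for $V_{T+1}\equiv 0$. If it holds for $V_{t+1}$, then for each $\zeta\in Z_t$ the function

$$
Q_{t,\zeta}(x,y)=V_{t+1}(y)+\mathbb I_{P_t(\zeta)}(x,y)
$$

is convex and $\mathcal Q_{t,\zeta}$-affine. Let $\mathcal R_{t,\zeta}$ be its partition from Section 3.2.

Apply Theorem 4 to $Q_{t,\zeta}$ and the conditional law of $\boldsymbol c_t$ given $\boldsymbol\zeta_t=\zeta$. Multiply (3) by $\mathbb P[\boldsymbol\zeta_t=\zeta]$ and sum over $\zeta$. This gives (1). It also writes $V_t$ as a sum of convex $\mathcal P_{t,\zeta}$-affine functions, which completes the induction.

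Finally, the epigraph of $V_t$ is convex and is a finite union of polyhedra, one above each cell. By (F2) it is a polyhedron. ∎

### 4.2 Unbounded subproblems

**Proposition 5.** *Theorem 1(ii) holds under Assumption 1 alone. For each $t$, either Theorem 1(i) holds, or $V_t$ equals $-\infty$ on $|\mathcal P_t|$ and $+\infty$ elsewhere.*

*Proof.* We again proceed backward. Suppose first that $V_{t+1}$ satisfies (i), and fix $\zeta$ with $Q_{t,\zeta}\not\equiv+\infty$. The nonempty polyhedra $\{(y,r)\mid Q_{t,\zeta}(x,y)\leqslant r\}$ differ only in their right-hand sides. They therefore share a recession cone, generated by some $(d_1,r_1),\dots,(d_k,r_k)$.

A feasible subproblem is unbounded exactly when $c^\top d_i+r_i<0$ for some $i$. These costs form the class $\{c\mid S(c)=\emptyset\}$, which we split according to the first such $i$. The strict inequality passes to conditional means. So at each feasible $x$, the two outer terms of (4) equal $-\infty$ on the new sets. On the other classes, the proof of (4) is unchanged. This proves (1).

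If all the new sets have conditional probability zero, the induction step of Section 4.1 gives (i). Otherwise, (1) shows that $V_t$ is $-\infty$ on $|\mathcal P_t|$ and $+\infty$ elsewhere.

Suppose now that $V_{t+1}$ is of this second kind. Then $\hat V_t(\cdot,c,\zeta)$ is $-\infty$ on $|\mathcal P_{t,\zeta}|$ and $+\infty$ elsewhere, whatever $c$ is. Every partition is exact, and $V_t$ is again of the second kind. ∎

## 5 Normal fans and the weighted fiber polyhedron

We now recover the geometric descriptions given in [3]. Let $P=\{(x,y)\mid Ay+Bx\leqslant b\}$ be nonempty, with fibers $P_x=\{y\mid(x,y)\in P\}$. Take $Q=\mathbb I_P$ and $\mathcal Q=\mathcal F(P)$. Set

$$
D_c=\{\lambda\geqslant0\mid A^\top\lambda+c=0\},\qquad K=\{c\mid D_c\neq\emptyset\}.
$$

The set $K$ is a polyhedral cone. By linear programming duality, for $x\in\pi(P)$ the value $v(x,c)$ is finite if and only if $c\in K$.

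### 5.1 Common refinement of normal fans

The normal fan $\mathcal N(X)$ of a nonempty polyhedron $X$ is the finite family of its normal cones. It is closed under taking faces. The relative interiors of its cones are the classes of vectors having the same nonempty set of maximizers on $X$; see [6]. In a common refinement of fans, the relative interiors of the cones are the nonempty intersections of relative interiors of cones, one from each fan.

**Proposition 6.** *For each chamber $\sigma\in\mathcal C(\mathcal F(P),\pi)$, the fan $\mathcal N(P_x)$ takes a constant value $\mathcal N_\sigma$ on $\operatorname{ri}\sigma$. Apart from $\mathbb R^m\setminus K$, the classes of $\mathcal R$ are the relative interiors of the cones of $\bigwedge_\sigma(-\mathcal N_\sigma)$.*

*Proof.* Costs $c_1,\dots,c_k\in K$ have a common minimizer on $P_x$ if and only if

$$
\delta(x)=v\Big(x,\sum_i c_i\Big)-\sum_i v(x,c_i)
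$$

vanishes. The function $\delta$ is nonnegative, and it is affine on $\sigma$ by Lemma 3(b). So if it vanishes at one point of $\operatorname{ri}\sigma$, it vanishes on $\sigma$.

Let $x,x'\in\operatorname{ri}\sigma$, and apply this to the generators of a cone of $-\mathcal N(P_x)$. It follows that each cone of $\mathcal N(P_x)$ lies in a cone of $\mathcal N(P_{x'})$, and conversely by symmetry. The two fans thus have the same maximal cones, and so are equal.

Every $x\in\pi(P)$ lies in the relative interior of a chamber, by Lemma 2. Hence $c,c'\in K$ satisfy $S(c)=S(c')$ exactly when, for every $\sigma$, they lie in the relative interior of the same cone of $-\mathcal N_\sigma$. ∎

With this identification, (3) is the two-stage quantization formula of [3].

### 5.2 Dual characterization of $V$

**Proposition 7.** *Let $\boldsymbol c$ be integrable and almost surely in $K$. Then*

$$
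E=\{\mathbb E[\boldsymbol\lambda]\mid\boldsymbol\lambda\text{ integrable},\ \boldsymbol\lambda\in D_{\boldsymbol c}\text{ a.s.}\}
$$

*is a polyhedron, and $V(x)=\sup_{\lambda\in E}(Bx-b)^\top\lambda$.*

*Proof.* Apply Theorem 4 to the indicator of $\{(u,y)\mid Ay+u\leqslant0\}$. For $c\in K$, duality gives the value $w(u,c)=\sup_{\lambda\in D_c}u^\top\lambda$. Since $\check c_R\in K$, formula (3) says that $\mathbb E[w(\cdot,\boldsymbol c)]$ is the support function of the polyhedron $E'=\sum_R\check p_RD_{\check c_R}$. As $V(x)=\mathbb E[w(Bx-b,\boldsymbol c)]$, it remains to show that $E=E'$.

Conditioning $\boldsymbol\lambda$ on the classes gives $E\subset E'$. For the converse, $E'$ lies in the nonnegative orthant, so it is the convex hull of its vertices plus its recession cone $D_0$. Since $E$ is convex and $E+D_0\subset E$, it suffices to show that each vertex $e$ of $E'$ belongs to $E$.

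Choose $u$ whose unique maximizer on $E'$ is $e$. Then $w(u,\boldsymbol c)$ is almost surely finite. Let $\boldsymbol\lambda$ be the first basic solution of $D_{\boldsymbol c}$ that maximizes $u^\top\lambda$, for a fixed ordering of the bases. It is a Borel, piecewise linear function of $\boldsymbol c$ with finitely many pieces, hence integrable. Its mean lies in $E\subset E'$ and satisfies $u^\top\mathbb E[\boldsymbol\lambda]=\mathbb E[w(u,\boldsymbol c)]=u^\top e$. Therefore $e=\mathbb E[\boldsymbol\lambda]\in E$. ∎

Under Assumptions 1 and 2, both propositions apply at every stage. Take $P=\operatorname{epi}Q_{t,\zeta}$, when it is nonempty, with the cost $(\boldsymbol c_t,1)$ conditioned on $\boldsymbol\zeta_t=\zeta$. The minimizers of $(c,1)$ on $P_x$ are the points $(y,Q_{t,\zeta}(x,y))$ with $(x,y)\in S(c)$. Thus $\mathcal R_{t,\zeta}$ is the section, at last coordinate $1$, of the partition of Proposition 6 for this epigraph.

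## 6 Conclusion

For stagewise independent data with integrable costs and finitely supported constraints, exact quantization rests on inequality (2). It makes the graph of each solution map a union of cells from a finite family fixed by the constraints. The later cost laws affect which union a given cost selects, but not the family itself. This is why the chambers, and the bound $2^{\#\mathcal Q_{t,\zeta}}$ on the number of solution maps, are independent of all the cost laws, while the partition must in general depend on $V_{t+1}$.
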